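# How large must the additional sample be? Exact convergence exponents for proximal stochastic gradient methods with additional sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods with additional sampling accept a mini-batch step only if it passes a decrease test on a second, independent sample. Their convergence theory allows this sample to be a single element. We show that its size sets the speed of the method, through the dimension $s$ of the active manifold of the regularizer. Suppose that after $j$ rejections the mini-batch has size of order $j^a$ and the additional sample has size of order $j^\theta$. On nondegenerate convex problems, the optimality gap of the variable metric method Prox-SAM then decays with exact exponent $\min\{a,\theta+2/s\}$, for all admissible learning rates and scaling matrices. With linear growth, the critical size of the additional sample is the mini-batch size to the power $1-2/s$. With one additional element and $s\ge3$, only $O(\log k)$ of the first $k$ steps are accepted. The same holds for finite sums of $N$ random terms, for $k$ up to about $N$. The results apply to L1- and L2-regularized logistic regression.

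**Keywords:** Proximal stochastic gradient methods, Additional sampling, Convergence rates, Active manifolds

**MSC Classification:** 65K05, 90C15, 62L20

## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d}\{H(x):=f(x)+R(x)\},\qquad f(x)=\mathbb E[f_\xi(x)],\tag{1}$$
where the losses $f_\xi$ are smooth and $R$ is proper, lower semi-continuous and convex. Replacing the expectation by an average over $N$ data gives regularized empirical risk minimization.

### 1.1 Methods with additional sampling

Additional sampling was introduced by di Serafino, Krejić, Krklec Jerinkić and Viola [2], and was later used to control the mini-batch size [3–5]. Krklec Jerinkić, Porta, Ruggiero and Trombini [1] combined it with a variable metric proximal step in the method Prox-SAM. A trial point computed on a mini-batch $\mathcal N_k$ is tested on an independent sample $\mathcal D_k$. If the test fails, the point is discarded and the mini-batch grows.

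As stressed in [1–3], convergence requires no condition on the size of $\mathcal D_k$. The proof in [1] rests on an alternative: either every component eventually passes the test, or the full sample is reached. It gives no rate. The complexity bound of [5, Theorem 3.5 and Remark 1] allows order $N^2$ iterations for reaching the full sample and counts progress only afterwards. For problems without a regularizer, [4] analyses the strongly convex case and a modified scheme for infinite sums.

We ask how fast the iterates move while the mini-batch is still growing, and whether the size of $\mathcal D_k$ matters there. To our knowledge, this dependence has not been determined.

### 1.2 Sample sizes and active manifolds

Rates for increasing mini-batches without an acceptance test are well understood [6–8]. On strongly convex problems the gap follows the mini-batch variance, provided that the growth is not too fast. Stochastic line search methods such as [9] do test their steps, but they require increasingly accurate function estimates. Patel [10] observed that stopping rules based on votes of individual gradients may never be triggered when those gradients stay away from their mean.

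The active manifold [11, 12] is the set along which $R$ is smooth near the solution. For $R=\lambda\|\cdot\|_1$ its dimension $s$ is the number of nonzero entries of the solution, and for a smooth regularizer $s=d$. In analyses such as [13, 14] it affects local contraction factors and limiting covariances. Here it determines the exponent.

### 1.3 Contributions

Let $\Delta_k=H(x_k)-\min H$. Suppose that after $j$ rejections $|\mathcal N_k|\asymp j^a$ and $|\mathcal D_k|\asymp j^\theta$. Under the assumptions of Section 2.2, and for a sufficiently small decrease parameter in the test, we prove the following.

(i) *The exact exponent.* Almost surely, unless the method stops exactly at the solution,
$$\limsup_{k\to\infty}\frac{\log\Delta_k}{\log k}=-p,\qquad p:=\min\Big\{a,\ \theta+\frac2s\Big\}.\tag{2}$$
No admissible rule for the learning rate, the metric or the reuse of mini-batches changes $p$.

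(ii) *A critical size for the additional sample.* If the mini-batch grows by one element per rejection, as in the experiments of [1], the full exponent $p=1$ is attained if and only if $\theta\ge1-2/s$. Thus one element suffices exactly when $s\le2$. For $s\ge3$ it gives $k^{-2/s}$, which is the rate of pure random search on a quadratic in $s$ variables.

(iii) *Finite sums.* For $N$ random data, one additional element and $s\ge3$, the same behaviour lasts for about $N$ iterations. These cost $N^{2-o(1)}$ gradient evaluations and contain only $O(\log N)$ accepted steps.

The mechanism is that a step passes the test only if $s$ components of the gradient noise of $\mathcal D_k$ are of order $\sqrt{\Delta_k}$. This has probability about $(|\mathcal D_k|\Delta_k)^{s/2}$, and progress stalls when that probability falls below $1/k$.

### 1.4 Outline of the paper

Section 2 recalls the algorithm, proves (2) and discusses the choice of the sample sizes. Section 3 treats finite sums and logistic regression. Section 4 concludes, and Appendix A contains the auxiliary proofs.

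### 1.5 Notations

- $\mathcal M_\mu$ is the set of symmetric matrices with eigenvalues in $[1/\mu,\mu]$, and $\|x\|_S^2=x^TSx$.
- $P_U$ is the orthogonal projection onto a subspace $U$.
- For a sample $\mathcal S$, $f_{\mathcal S}$ is the average of its losses, $H_{\mathcal S}=f_{\mathcal S}+R$, and $w_{\mathcal S}=\nabla f_{\mathcal S}-\nabla f$ is its gradient noise.
- $c$ and $C$ denote positive deterministic constants that may change from line to line. They do not depend on $k$, on $N$ or on the size of a sample.

## 2 The algorithm and its convergence analysis

### 2.1 The algorithm

Algorithm 1 is the method of [1], with samples consisting of independent copies of $\xi$. Let $J_k$ be one plus the number of rejections before iteration $k$, so that $J_k\le k$. The sample sizes are $N_k=n_{J_k}$ and $D_k=b_{J_k}$, for given sequences of positive integers $\{n_j\}$ and $\{b_j\}$. Set
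$$q_{\mathcal S}^{\alpha,S}(y)=\nabla f_{\mathcal S}(x_k)^T(y-x_k)+\frac1{2\alpha}\|y-x_k\|_S^2+R(y)-R(x_k).$$

**Algorithm 1 (Prox-SAM).** Fix $x_1\in\operatorname{dom}R$, $\eta,\beta\in(0,1)$, $c_{min},C_{max}>0$, $\mu\ge1$, $0<\alpha_{min}\le\bar\alpha\le\alpha_{max}$ and $\zeta_k\ge0$. Draw $\mathcal N_1$. For $k=1,2,\dots$:

*Step 1.* Choose $\alpha_k\in[\alpha_{min},\alpha_{max}]$ and $S_k\in\mathcal M_\mu$.

*Step 2.* Let $v_k$ minimize $q_{\mathcal N_k}^{\alpha_k,S_k}$, and let $-Q_k$ be the minimum value. If $Q_k=0$, the iteration is *null*: set $x_{k+1}=\bar x_k=x_k$, draw a new mini-batch of the same size and skip Steps 3–5.

*Step 3.* Set $\bar x_k=x_k+t_k(v_k-x_k)$, with the largest $t_k\in\{1,\beta,\beta^2,\dots\}$ for which
$$H_{\mathcal N_k}(\bar x_k)\le H_{\mathcal N_k}(x_k)-\eta t_kQ_k.\tag{3}$$

*Step 4.* Draw $\mathcal D_k$ of size $D_k$, set $G_k=-\min q_{\mathcal D_k}^{\bar\alpha,I}$, and check whether
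$$H_{\mathcal D_k}(\bar x_k)\le H_{\mathcal D_k}(x_k)-c_{min}G_k+C_{max}\zeta_k.\tag{4}$$

*Step 5.* If (4) holds, the iteration is *accepted*: set $x_{k+1}=\bar x_k$ and keep the mini-batch, unless it has been used a prescribed number $m(N_k)$ of times, in which case redraw it. Otherwise the iteration is *rejected*: set $x_{k+1}=x_k$ and draw a new mini-batch of size $n_{J_k+1}$.

The choices in Step 1 may depend measurably on everything drawn so far, including $\mathcal N_k$. This covers the Barzilai–Borwein and Adam-type rules of [1]. We write $\mathcal F_k$ for the history before a new mini-batch, if any, is drawn for iteration $k$. We write $\mathcal G_k$ for the history just before $\mathcal D_k$ is drawn.

### 2.2 The convergence analysis

**Assumption 1.** Each $\nabla f_\xi$ is $L$-Lipschitz, $f$ is convex, $\mathbb E[w_\xi(x)]=0$, and $\|w_\xi(x)\|\le\sigma$ on $\operatorname{dom}R$. There is a minimizer $x^*$ such that $\Delta(x):=H(x)-H(x^*)\ge c\|x-x^*\|^2$ near $x^*$.

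Following the decomposition of [11], define
$$g^*=-\nabla f(x^*),\qquad V=\operatorname{span}(\partial R(x^*)-g^*),\qquad U=V^\perp,\qquad s=\dim U,$$
and let $B(x)=R(x)-R(x^*)-g^{*T}(x-x^*)$.

**Assumption 2.** We have $s\ge1$, and $g^*$ lies in the relative interior of $\partial R(x^*)$. For every small $u\in U$ there is $y$ with $P_U(y-x^*)=u$ and $B(y)\le C\|u\|^2$.

The relative interior condition is strict complementarity. The last condition holds with $y=x^*+u$ for polyhedral $R$ and for the ridge, elastic net and group lasso penalties.

**Assumption 3.** There are $\varepsilon_0,\rho>0$ and $\omega\in(0,1)$ such that, if $\Delta(x)\le\varepsilon_0$, the law of $w_\xi(x)$ dominates $\omega$ times the uniform law on $[-\rho,\rho]^d$. Moreover, $P_Uw_\xi(x^*)$ has a density on $U$ that is bounded near $0$ and whose convolution with itself is bounded.

**Assumption 4.** For some $a\ge1$ and $\theta\in[0,a]$, we have $n_j\ge cj^a$ and $cj^\theta\le b_j\le Cj^\theta$. The sequence $\{b_j\}$ is nondecreasing, and $\zeta_k=o(k^{-a})$.

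For $a=1$, any summable nonincreasing $\{\zeta_k\}$ qualifies.

Some results require $c_{min}\le\bar c$, where $\bar c>0$ depends only on the problem and on $\eta,\beta,\alpha_{min},\alpha_{max},\mu$. Some such restriction is necessary. For $f_\xi(x)=\frac12\|x-\xi\|^2$, $R=0$, $\bar\alpha=1$, $\zeta_k=0$ and $c_{min}>1$, no nonzero step satisfies (4). The constants in Lemmas 2.1–2.3 and 2.5 do not depend on $c_{min}$.

Let $\tau_-=\alpha_{min}/\mu$ and $\tau_+=\alpha_{max}\mu$, and define
$$\Phi_\tau(x,w)=\max_y\Big\{R(x)-R(y)-(\nabla f(x)+w)^T(y-x)-\frac{\|y-x\|^2}{2\tau}\Big\}\ge0.$$
Thus $G_k=\Phi_{\bar\alpha}(x_k,w_{\mathcal D_k}(x_k))$. The next two lemmas are proved in Appendix A.

**Lemma 2.1.** *Suppose that Assumptions 1 and 2 hold. There are $\kappa,c_*>0$ such that the following hold for $x\in\operatorname{dom}R$, $\Delta=\Delta(x)$ and $\tau\in[\tau_-,\tau_+]$.*

a. $\|x-x^*\|^2\le C\Delta(1+\Delta)$ *and* $\kappa\|P_V(x-x^*)\|\le B(x)\le\Delta$.

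b. $\Phi_\tau(x,w)\ge\frac{c_*}{1+\Delta}\big(\frac\Delta2-w^T(x^*-x)\big)\ge c\min\{\Delta,1\}-C\|w\|^2$.

c. $\Phi_\tau(x,w)\le C\big(\Phi_{\tau_-}(x,w')+\|w-w'\|^2\big)$ *for every* $w'$.

d. *If $\Delta\le1$ and $\|w\|\le\sigma$, then* $\Phi_\tau(x,w)\ge c\|P_Uw\|^2-C\Delta$.

e. *If $\Delta\le1$ and $\|P_Vw\|\le\kappa$, then* $\Phi_\tau(x,w)\le C(\|P_Uw\|^2+\Delta)$.

**Lemma 2.2.** *Suppose that Assumptions 1–3 hold, and let $\mathcal S$ be an i.i.d. sample of size $b$.*

a. $\mathbb P(\|P_Uw_{\mathcal S}(x^*)\|^2\le r)\le C(br)^{s/2}$ *for all* $r>0$.

b. *If $\Delta(x)\le\varepsilon_0$ and $A$ is a Borel subset of $\{\|w\|\le\rho/(2\sqrt b)\}$, then* $\mathbb P(w_{\mathcal S}(x)\in A)\ge c\,b^{d/2}\operatorname{vol}(A)$.

c. $\mathbb P\big(\Phi_{\bar\alpha}(x,w_{\mathcal S}(x))\ge c/b\big)\ge c$ *for all* $x\in\operatorname{dom}R$.

We describe a trial step by
$$h_k=\bar x_k-x_k,\qquad\Gamma_k=\Delta_k-\Delta(\bar x_k),\qquad E_k=\Delta_k+\Delta(\bar x_k),\qquad e_k=\max_{x\in[x_k,\bar x_k]}\|w_{\mathcal N_k}(x)\|.$$
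By Lemma 2.1a, if $E_k\le1$ then
$$\|h_k\|^2\le CE_k,\qquad\|P_Vh_k\|\le E_k/\kappa.\tag{5}$$
For any sample $\mathcal S$ the map $w_{\mathcal S}$ is $2L$-Lipschitz, so
$$H_{\mathcal S}(\bar x_k)-H_{\mathcal S}(x_k)=-\Gamma_k+Z_{\mathcal S},\qquad|Z_{\mathcal S}-w_{\mathcal S}(x_k)^Th_k|\le L\|h_k\|^2.\tag{6}$$
Given $\mathcal G_k$, the variable $Z_{\mathcal D_k}$ has mean zero and variance at most $\sigma^2\|h_k\|^2/D_k$.

We will often use Cantelli's inequality, $\mathbb P(X<\mathbb EX+t)\ge t^2/(t^2+\operatorname{Var}X)$ for $t>0$.

**Lemma 2.3.** *Suppose that Assumptions 1, 2 and 4 hold. There are $\gamma\in(0,1)$ and $C_1>0$ such that:*

a. $\Phi_{\tau_-}(x_k,w_{\mathcal N_k}(x_k))\le Q_k\le\Phi_{\tau_+}(x_k,w_{\mathcal N_k}(x_k))$, $\ t_k\ge c$, *and* $c\|h_k\|^2\le Q_k\le C(\Gamma_k+C_1e_k^2)$;

b. $\Gamma_k\ge\gamma\min\{\Delta_k,1\}-C_1e_k^2$;

c. *a.s., $e_k^2\le CJ_k^{-a}\log k$ for all large $k$.*

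*Proof.* The comparison with $\Phi_{\tau_\pm}$ follows from the bounds on $\alpha_k$ and $S_k$. Strong convexity of the model gives $Q_k\ge\|v_k-x_k\|^2/(2\tau_+)$. For $t\in(0,1]$, the descent lemma and the convexity of $R$ give
$$H_{\mathcal N_k}(x_k+t(v_k-x_k))-H_{\mathcal N_k}(x_k)\le-tQ_k+\frac t2\Big(Lt-\frac1{\tau_+}\Big)\|v_k-x_k\|^2.$$
Hence $t_k\ge\min\{1,\beta/(L\tau_+)\}$. By (3) and Young's inequality,
$$\Gamma_k\ge\eta t_kQ_k-e_k\|h_k\|\ge cQ_k-Ce_k^2.$$
This proves item a, and item b follows from Lemma 2.1b.

Since $e_k\le\sigma$, item b gives $E_k\le Ck$. By Lemma 2.1a, the segment $[x_k,\bar x_k]$ therefore lies in $\{x\in\operatorname{dom}R:\|x-x^*\|\le Ck\}$. This set has a $k^{-a}$-net of cardinality polynomial in $k$.

The mini-batch $\mathcal N_k$ was drawn for some iteration $i\le k$ with $J_i=J_k$. Given $\mathcal F_i$, a new mini-batch is i.i.d. of size at least $cJ_i^a$. Apply Hoeffding's inequality to each coordinate, each net point and each $i\le k$, and extend from the net by the Lipschitz property. For large $C$, the bound in item c fails with probability at most $Ck^{-2}$. The Borel–Cantelli lemma concludes the proof. □

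We call iteration $k$ *productive* if $\Delta_k>0$ and $2C_1e_k^2\le\gamma\min\{\Delta_k,1\}$. Such an iteration is not null, because
$$\Gamma_k\ge\tfrac\gamma2\min\{\Delta_k,1\}\ge C_1e_k^2.\tag{7}$$
The next two lemmas give a necessary and a sufficient condition for acceptance.

**Lemma 2.4.** *Suppose that Assumptions 1 and 2 hold. There is $C_2$ such that, if iteration $k$ is accepted and $E_k\le1$, then*
$$\|P_Uw_{\mathcal D_k}(x^*)\|^2\le C_2(E_k+\zeta_k).$$

*Proof.* Let $w=w_{\mathcal D_k}(x_k)$. By (4)–(6),
$$c_{min}G_k\le\Gamma_k+|w^Th_k|+L\|h_k\|^2+C_{max}\zeta_k\le C\big(E_k+\sqrt{E_k}\,\|P_Uw\|+\zeta_k\big).$$
Lemma 2.1d and Young's inequality yield $\|P_Uw\|^2\le C(E_k+\zeta_k)$. Finally, $\|w-w_{\mathcal D_k}(x^*)\|^2\le4L^2\|x_k-x^*\|^2\le CE_k$. □

**Lemma 2.5.** *Suppose that Assumptions 1–3 hold.*

a. *For each $\Lambda\ge0$ there are $\delta,\varepsilon_1\in(0,1)$ such that the following holds for all sufficiently small $c_{min}$. Let $k$ be a non-null iteration with $D_kE_k\le\varepsilon_1$ and $\Gamma_k+\Lambda\|P_Uh_k\|^2\ge\gamma E_k/4$. Then $k$ is accepted whenever $w=w_{\mathcal D_k}(x_k)$ satisfies*
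$$\|P_Uw+(\Lambda+L)P_Uh_k\|\le\delta\sqrt{E_k},\qquad\|P_Vw\|\le\delta/\sqrt{D_k}.\tag{8}$$
*Given $\mathcal G_k$, this event has probability at least $c(D_kE_k)^{s/2}$.*

b. *If $c_{min}\le\bar c$, a productive iteration is accepted with conditional probability at least $c\min\{1,D_k\Delta_k\}^{s/2}$.*

*Proof.* We drop the index $k$.

a. Take $\delta\le\min\{\kappa,\rho/4\}$. Under (8), relations (5) and (6) give
$$H_{\mathcal D}(\bar x)-H_{\mathcal D}(x)\le-\Gamma-\Lambda\|P_Uh\|^2+C\delta E+CE^2\le-\gamma E/8,$$
provided that $\delta$ and $\varepsilon_1$ are small. By Lemma 2.1e, $G\le C_\Lambda E$. So (4) holds if $c_{min}\le\gamma/(8C_\Lambda)$.

For small $\varepsilon_1$ we have $\Delta\le\varepsilon_0$, and the set (8) lies in the ball of radius $\rho/(2\sqrt D)$. Its volume is $cE^{s/2}D^{-(d-s)/2}$, so Lemma 2.2b gives the probability bound.

b. By (7), $\Delta\le E\le2\Delta$. If $DE\le\varepsilon_1$, item a applies with $\Lambda=0$.

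Otherwise (7) gives $D\Gamma\ge\gamma\varepsilon_1/4$. By (7), Lemma 2.3a and Lemma 2.1c,
$$\|h\|^2\le C\Gamma,\qquad G\le C(Q+e^2+\|w\|^2)\le C(\Gamma+\|w\|^2).$$
Thus $\operatorname{Var}Z_{\mathcal D}\le C\Gamma^2$, and Cantelli's inequality gives $\mathbb P(Z_{\mathcal D}<\Gamma/2\mid\mathcal G_k)\ge c'$ for a constant $c'>0$.

Also $\mathbb E[\|w\|^2\mid\mathcal G_k]\le\sigma^2/D\le C\Gamma$. For a large constant $M$, the event $\|w\|^2>M\Gamma$ therefore has probability at most $c'/2$. With probability at least $c'/2$ we have both $Z_{\mathcal D}<\Gamma/2$ and $G\le C(1+M)\Gamma$. These imply (4) if $c_{min}$ is small. □

The mini-batch grows only through rejections, so we must show that rejections are frequent.

**Lemma 2.6.** *Suppose that Assumptions 1–4 hold. Then a.s., for all large $k$,*
$$J_k\ge\frac{ck}{(\log k)^3},\qquad e_k^2\le\frac{C(\log k)^{3a+1}}{k^a},\qquad D_k\ge\frac{ck^\theta}{(\log k)^{3\theta}}.\tag{9}$$

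*Proof.* It suffices to prove the first bound. By Lemma 2.2c there is $c_0>0$ such that, at non-null iterations,
$$Y_k:=Z_{\mathcal D_k}+c_{min}\min\{G_k,1/D_k\}$$
satisfies $\mathbb E[Y_k\mid\mathcal G_k]\ge c_0/D_k$. By Lemma 2.3c and Assumption 4, a.s. there is $k_0$ such that $D_ke_k^2\le C\log k$ and $C_{max}\zeta_k\le c_0/(4D_k)$ for $k\ge k_0$.

Let $K$ be large and $\ell=\log K$. We count the iterations in $[k_0,K)$ by type.

*Flat iterations.* Call a non-null iteration *flat* if $\Gamma_k\le c_0/(4D_k)$, and let $\nu_1$ be their number. A flat iteration is rejected whenever $Y_k>c_0/(2D_k)$. By Lemma 2.3a it satisfies $\|h_k\|^2\le C\ell/D_k$, so the conditional variance of $Y_k$ is at most $C\ell/D_k^2$. Cantelli's inequality, applied to $-Y_k$, shows that it is rejected with probability at least $c/\ell$. Lemma A.1 then gives
$$\nu_1\le C\ell(J_K+\ell).$$

*Accepted iterations that are not flat.* Let $\nu_2$ be their number, and put
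$$W_k=\Delta_k+\log(1+D_k\Delta_k)\ge0.$$
At such an iteration $1/D_k\le C\Gamma_k$, so $e_k^2\le C\ell\,\Gamma_k$. Lemma 2.3b then gives $\min\{\Delta_k,1\}+1/D_k\le C\ell\,\Gamma_k$. By concavity of the logarithm,
$$W_k-W_{k+1}\ge\Gamma_k+\frac{\Gamma_k}{\Delta_k+1/D_k}\ge\frac c\ell.$$
An accepted flat iteration increases $W$ by at most $(1+D_k)C_1e_k^2\le C\ell$. All rejections together increase it by at most $\log D_K\le C\ell$, and null iterations leave it unchanged. Hence, for large $K$,
$$\nu_2\le C\ell(W_{k_0}+\ell+\ell\nu_1)\le C\ell^3(J_K+\ell).$$

*Null iterations.* Each is followed by a new mini-batch. By Lemmas 2.2c, 2.1c and 2.3a, the next iteration is non-null with conditional probability at least $c$. There are at most $J_K+\nu_1+\nu_2$ non-null iterations. By Lemma A.1, there are at most $C(J_K+\nu_1+\nu_2+\ell)$ null ones.

Adding the counts gives $K-k_0\le C\ell^3(J_K+\ell)$, which proves the claim. □

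We can now prove the upper bound in (2).

**Theorem 2.1.** *Suppose that Assumptions 1–4 hold and $c_{min}\le\bar c$. Then a.s. $x_k\to x^*$ and, for all large $k$,*
$$\Delta_k\le k^{-p}(\log k)^{3a+4},\qquad p=\min\{a,\theta+2/s\}.$$

*Proof.* For $\varepsilon\le1$, Lemma 2.3b gives
$$\Delta_k\le\varepsilon\ \text{ and }\ C_1e_k^2\le\gamma\varepsilon\quad\Longrightarrow\quad\Delta_{k+1}\le\varepsilon.\tag{10}$$
Since $e_k\to0$, either $\Delta_k\le1$ for all large $k$ or $\Delta_k>1$ for all large $k$. In the second case all late iterations are productive. By Lemmas 2.5b and A.1, infinitely many are accepted, and each lowers $\Delta_k$ by at least $\gamma/2$. This is impossible, so $\Delta_k\le1$ eventually.

Let $K$ be large, $\ell=\log K$ and $\varepsilon=K^{-p}\ell^{3a+4}$. By (9), $2C_1e_k^2\le\gamma\varepsilon$ on $[K/2,K]$. Suppose that $\Delta_K>\varepsilon$. By (10), $\Delta_k>\varepsilon$ on this whole interval, so all its iterations are productive. Moreover, $D_k\Delta_k\ge cK^{-2/s}\ell^4$ by (9).

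By Lemma 2.5b, each of these iterations is accepted with conditional probability at least $c\ell^2/K$. By Lemma A.1, at least $c\ell^2$ of them are accepted. Then (7) gives $\Delta_K\le(1-\gamma/2)^{c\ell^2}<\varepsilon$, a contradiction. Convergence of the iterates follows from Lemma 2.1a. □

The first lower bound covers the regime in which the test limits the speed. It holds for every $c_{min}>0$, however fast the mini-batch grows.

**Theorem 2.2.** *Suppose that Assumptions 1–4 hold and $\theta+2/s<a$. Let $\varphi_k=k^{-p}(\log k)^{-3/s}$. Then, a.s.:*

a. *every sufficiently late accepted iteration satisfies $\Delta_k\ge\varphi_k$;*

b. *only $O(\log k)$ of the first $k$ iterations are accepted;*

c. *either $x_k=x^*$ for all large $k$, or $\Delta_k\ge\varphi_k$ infinitely often.*

*Proof.* Since $D_k\le Ck^\theta$, Lemma 2.2a gives
$$\mathbb P\big(\|P_Uw_{\mathcal D_k}(x^*)\|^2\le3C_2\varphi_k\big)\le C(k^\theta\varphi_k)^{s/2}=\frac C{k(\log k)^{3/2}}.\tag{11}$$
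So a.s. only finitely many of these events occur.

By (9) and $p<a$, we have $C_1e_k^2+\zeta_k=o(\varphi_k)$. If $k$ is large and $\Delta_k<\varphi_k$, Lemma 2.3b gives
$$E_k+\zeta_k\le2\Delta_k+C_1e_k^2+\zeta_k\le3\varphi_k.$$
By Lemma 2.4, acceptance would imply the event in (11). This proves item a.

It follows that every late accepted iteration is productive. By (7), only finitely many have $\Delta_k>1$, and each of the others multiplies the gap by at most $1-\gamma/2$. The last one before time $k$ starts from a gap of at least $\varphi_k$. This proves item b.

If infinitely many iterations are accepted, item c follows from item a. Otherwise $x_k$ is eventually constant, and item c is immediate. □

In the remaining regime, the noise of the mini-batch limits the speed.

**Theorem 2.3.** *Suppose that Assumptions 1–4 hold, $\theta+2/s\ge a$, $n_j\le Cj^a$ and $c_{min}\le\bar c$. Then a.s. $\limsup_kk^a\Delta_k>0$.*

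*Proof.* Let $k=k(j)$ be the first iteration with $J_k=j$. It is finite by Lemma 2.6, and its mini-batch is new. Put $r^2=\varepsilon/n_j$, where $\varepsilon\le\rho^2/16$ is fixed below. Until then no constant depends on $\varepsilon$. Let $j$ be large, and suppose that $\Delta_k\le\varepsilon'r^2$ for a small constant $\varepsilon'$.

Consider the event that $w=w_{\mathcal N_k}(x_k)$ satisfies $\|P_Uw\|\ge r$ and $\|w\|\le2r$. By Lemma 2.2b, its probability given $\mathcal F_k$ is at least $c\varepsilon^{d/2}$. On this event, Lemmas 2.1d, 2.1e and 2.3a give $cr^2\le Q_k\le Cr^2$ and $\|h_k\|\le Cr$. By (3) and (6),
$$cr^2\le\Delta_k-\Delta(\bar x_k)+2r\|h_k\|+L\|h_k\|^2.$$
Hence $E_k\le Cr^2$ and, as $\varepsilon'$ is small, $\|h_k\|\ge cr$. Now (5) gives
$$\Delta(\bar x_k)\ge cr^2,\qquad\|P_Uh_k\|^2\ge cr^2-Cr^4.$$
So there is a constant $\Lambda$ with $\Lambda\|P_Uh_k\|^2\ge2E_k$, and thus $\Gamma_k+\Lambda\|P_Uh_k\|^2\ge E_k$.

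Since $b_j/n_j$ is bounded, we can fix $\varepsilon$ so that $D_kE_k\le\varepsilon_1$. By Lemma 2.5a, the step is then accepted with probability at least
$$c(b_j/n_j)^{s/2}\ge cj^{-(a-\theta)s/2}\ge c/j.$$

Whether or not $\Delta_k\le\varepsilon'r^2$, the event $\max\{\Delta_k,\Delta_{k+1}\}\ge c/n_j$ therefore has probability at least $c/j$ given $\mathcal F_{k(j)}$. It is $\mathcal F_{k(j+1)}$-measurable. By Lévy's conditional Borel–Cantelli lemma, it a.s. occurs for infinitely many $j$. Finally, $n_j\le Cj^a\le Ck^a$. □

Theorems 2.1–2.3 together prove (2).

**Remark 2.1.** The alternative $x_k=x^*$ in Theorem 2.2 appears because Step 1 allows rules that know $x^*$. Suppose that the rule uses only the sampled data. The points that some $x_k$ hits with positive probability then form a countable set, which is unchanged when the law of $\xi$ is replaced by an equivalent one. The alternative has probability zero unless $x^*$ belongs to this set.

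**Remark 2.2.** For short steps the lower bound can hold at all late iterations. Let $R=\frac\lambda2\|\cdot\|^2$ and $\tau_+(L+\lambda)\le1/2$. Then $\|h_k\|\le\frac12\|x_k-x^*\|+\tau_+e_k$ and $\Delta(x)\asymp\|x-x^*\|^2$. In Theorem 2.2, late accepted steps have $e_k^2=o(\Delta_k)$, so $\Delta_{k+1}\ge c\Delta_k$. Unless $x_k=x^*$ eventually, it follows that $\Delta_k\ge c\varphi_k$ for all large $k$.

### 2.3 Consequences for the choice of the sample sizes

Let $T_k$ be the number of sample gradients evaluated in $k$ iterations. If $n_j\asymp j^a$, then $T_k=k^{a+1+o(1)}$ by Lemma 2.6. The exact exponent in terms of cost is therefore $p/(a+1)$. For $a=1$ and $s\ge3$ this gives the following rates.

| Additional sample | Gap in iterations | Gap in gradient evaluations |
|---|---|---|
| $D_k$ bounded | $k^{-2/s}$ | $T^{-1/s}$ |
| $D_k\asymp N_k^\theta$, $0<\theta<1-2/s$ | $k^{-\theta-2/s}$ | $T^{-\theta/2-1/s}$ |
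| $D_k\asymp N_k^\theta$, $1-2/s\le\theta\le1$ | $k^{-1}$ | $T^{-1/2}$ |

The choice $D_k\asymp N_k^{1-2/s}$ adds a vanishing fraction to the cost of an iteration. Yet it improves the cost bound for accuracy $\varepsilon$ from $\varepsilon^{-s+o(1)}$ to $\varepsilon^{-2+o(1)}$.

Faster growth of the mini-batch cannot replace this choice. Let $D_k$ be constant, $s\ge3$, and let $\{n_j\}$ be any strictly increasing sequence. Theorem 2.2 applies with $a=1$, and $T_k\ge k^{2-o(1)}$. Unless $x_k=x^*$ eventually, we get $\Delta_k\ge T_k^{-1/s-o(1)}$ infinitely often.

## 3 Finite sums and regularized logistic regression

### 3.1 Finite sums

We now run the method in the setting of [1]. The data $\xi_1,\dots,\xi_N$ are drawn once, independently. A new mini-batch is a uniformly chosen subset of the data, $\mathcal D_k$ is one uniformly chosen element, and $n_j=n_1+j-1$. The parameters and the rule in Step 1 do not depend on $N$, and the rule uses only the data drawn so far. The full sample is not reached while $k\le N-n_1$.

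We keep measuring the gap $\Delta_k$ for problem (1). One further hypothesis serves only to control null iterations.

**Assumption 5.** There is a unit vector $u\in U$ such that $g\mapsto u^Tg$ is constant on $\partial R(x)$, for each $x$ near $x^*$.

**Theorem 3.1.** *Suppose that Assumptions 1–5 hold with $a=1$, $\theta=0$ and $s\ge3$, and that $c_{min}\le\bar c$. For every $\epsilon>0$ there is $k_1$ such that, for all large $N$, with probability at least $1-\epsilon$ the following hold for all $k\in[k_1,N-n_1]$:*

a. $\Delta_k\le k^{-2/s}(\log k)^7$;

b. *iteration $k$ is accepted only if* $\Delta_k\ge k^{-2/s}(\log k)^{-3/s}$;

c. *at most $k_1+C\log k$ of the first $k$ iterations are accepted, and* $N_k\ge k/(\log k)^4$.

*Proof.* The deterministic parts of Lemmas 2.1 and 2.3–2.5 hold for any samples. Take $\delta$ and $\varepsilon_1$ from Lemma 2.5a with $\Lambda=0$.

Since $u^Tw_\xi(x^*)$ has a density, there is $\delta'>0$ such that it falls in any given interval of length $\delta'$ with probability at most $1/8$. Fix $\varepsilon_2\le\varepsilon_1/2$ so small that, whenever $\Delta(x)\le\varepsilon_2$, Assumption 5 applies at $x$ and $4L\|x-x^*\|\le\delta'$.

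If $k_0$ is large, and then $N$ is large, each of the following events has probability at least $1-\epsilon/6$.

1. *$\Delta_{k_0}\le\varepsilon_2$ and $N_{k_0}\ge2k_0/(\log k_0)^4$.* The indices drawn in the first $k_0$ iterations are distinct with probability $1-o(1)$ as $N\to\infty$. These iterations can thus be coupled with Algorithm 1, and Lemma 2.6 and Theorem 2.1 apply.

2. *$e_k^2\le C\log k/N_k$ for $k\ge k_0$.* Draw in advance an independent random permutation for each iteration $i$, and use its initial segments as new mini-batches. For fixed $i$ and $n$, the first $n$ elements are, unconditionally, i.i.d. copies of $\xi$. Repeat the proof of Lemma 2.3c with an extra union bound over $n\le n_1+k$.

3. *No event in (11) occurs for $k\ge k_0$.* The unconditional law of $\mathcal D_k$ is that of $\xi$, so (11) remains valid.

4. *Every interval of length $\delta'$ contains at most $N/4$ of the numbers $u^Tw_{\xi_i}(x^*)$.* This follows from the Glivenko–Cantelli theorem.

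5. *For all $x$ with $\Delta(x)\le\varepsilon_2$, all $y\in U$ with $\|y\|\le\rho/2$, and all $r\in[((\log N)^2/N)^{1/s},\delta]$, at least $cr^sN$ data satisfy*
$$\|P_Uw_{\xi_i}(x)-y\|\le r,\qquad\|P_Vw_{\xi_i}(x)\|\le\delta.$$
Take a $1/N$-net for $(x,y,r)$ and halve both radii. By Assumption 3, each resulting event has probability at least $cr^s$. By Chernoff's bound, the count is below half its mean with probability at most $e^{-c(\log N)^2}$. The net has polynomial size, and the Lipschitz property extends the bound to all $(x,y,r)$.

6. *The inequality of Lemma A.1 holds for all $K\ge k_0$, both for acceptances and for non-null iterations.* Here the data are included in the filtrations.

Work on the intersection of these events. We show by induction that $N_k\ge k/(\log k)^4$ for $k\ge k_0$. Suppose that this holds on $[k_0,k)$. By events 2 and 3 and the proof of Theorem 2.2, every accepted iteration $i$ in this range is productive and has $\Delta_i\ge\varphi_i$. So the gap stays below $\varepsilon_2$, and at most $C\log k$ of these iterations are accepted.

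The bound on $N_k$ is clear if $k\le2k_0$ or $N_k>N/2$. Otherwise, consider a new mini-batch in this range, and condition on the data, the past and all but its last element. By Assumption 5, the iteration is null only if that element has one prescribed value of $u^Tw_\xi$ at the current point. By event 4, this has probability at most $(N/4)/(N/2)=1/2$.

By event 6, the number of null iterations is then at most four times the number of non-null ones, plus $C\log k$. Hence at least $k/10-C\log k$ iterations were rejected. This completes the induction and proves items b and c.

For item a, let $K\in[2k_0,N-n_1]$ and $\varepsilon=K^{-2/s}(\log K)^7$, so that $\varepsilon\ge N^{-2/s}(\log N)^7$. An iteration in $[K/2,K]$ with $\Delta_k>\varepsilon$ is productive. By event 5 and (8), it is accepted with conditional probability at least $c\varepsilon^{s/2}\ge c(\log K)^2/K$. The argument of Theorem 2.1 now gives $\Delta_K\le\varepsilon$. Take $k_1=2k_0$. □

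### 3.2 L1- and L2-regularized logistic regression

We verify the assumptions for the two convex models tested in [1], when the features have a density. Let $z$ be the feature vector multiplied by its label, so that $f_z(x)=\log(1+e^{-z^Tx})$.

**Proposition 3.1.** *Suppose that $z$ has a bounded density with bounded support, and that this density is bounded away from zero on $\{\|z\|\le r_0\}$. Suppose also that $x^*\ne0$. Then Assumptions 1–3 and 5 hold in the following cases.*

a. *$R=\lambda\|\cdot\|_1$ with $0<5\lambda\sqrt d\le r_0$, and $|\partial_if(x^*)|<\lambda$ whenever $x_i^*=0$. Here $s$ is the number of nonzero entries of $x^*$.*

b. *$R=\frac\lambda2\|\cdot\|^2$ with $0<6\sqrt\lambda\le r_0$. Here $s=d$.*

*Proof.* Assumption 1 holds because $z$ is bounded and $\nabla^2f$ is positive definite. Assumptions 2 and 5 are immediate: $U$ is spanned by the support coordinates in case a, and $U=\mathbb R^d$ in case b. In both cases $x^*\in U$, $g^{*T}x^*>0$ and $5\|g^*\|\le r_0$. For the last inequality in case b, use $\frac\lambda2\|x^*\|^2\le\log2$.

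Write $-\nabla f_z(x)=\Psi_x(z):=z/(1+e^{z^Tx})$ and $\psi(t)=t/(1+e^t)$. The only critical point of $\psi$ is a nondegenerate maximum $t_0\approx1.28$, and $1+e^{t_0}<5$. With $t=z^Tx$, the Jacobian determinant of $\Psi_x$ is $(1+e^t)^{1-d}\psi'(t)$.

We have $0<g^{*T}x^*=\mathbb E[\psi(z^Tx^*)]<\psi(t_0)$. Choose $t\in(0,t_0)$ with $\psi(t)=g^{*T}x^*$, and put $z_0=(1+e^t)g^*$. Then $z_0^Tx^*=t$, $\Psi_{x^*}(z_0)=g^*$ and $\|z_0\|<r_0$. The inverse function theorem at $z_0$, with $x$ as a parameter, gives the first part of Assumption 3.

Since $x^*\in U$, the vector $P_U\Psi_{x^*}(z)$ is the image of $P_Uz$ under the same map in dimension $s$. This map is at most two-to-one, and $|\psi'(t)|\ge c(\psi(t_0)-\psi(t))^{1/2}$ on bounded sets. So the image has a density supported on a bounded part of $\{y^Tx^*<\psi(t_0)\}$, where it is at most $C(\psi(t_0)-y^Tx^*)^{-1/2}$.

This density is bounded near its mean $P_Ug^*$. Its convolution with itself is bounded because $\int_0^Tt^{-1/2}(T-t)^{-1/2}\,dt=\pi$ for every $T>0$. □

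## 4 Conclusions

One additional element is enough for Prox-SAM to converge. Once the active manifold has dimension three or more, however, the acceptance test determines the rate. The exact exponent is $\min\{a,\theta+2/s\}$, and an additional sample much smaller than the mini-batch restores the full rate.

The results assume convexity of $f$, Lipschitz gradients, bounded nondegenerate noise and strict complementarity. The logarithmic factors are not optimized. The results are also asymptotic. A large tolerance, such as $C_{max}=10^8$ in [1], can postpone the regime described here, so there is no conflict with the short runs reported there. Degenerate solutions and non-convex $f$ are left open.

## A Auxiliary results

### A.1 A counting inequality

The following is a standard exponential martingale bound.

**Lemma A.1.** *Let $\{\mathcal H_k\}$ be a filtration, $A_k\in\mathcal H_{k+1}$ and $p_k=\mathbb P(A_k\mid\mathcal H_k)$. For each $K\ge2$, with probability at least $1-K^{-2}$,*
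$$\sum_{k=i}^{K-1}\mathbf 1_{A_k}\ge\frac12\sum_{k=i}^{K-1}p_k-3\log K\qquad\text{for all }i<K.$$
*In particular, a.s. this holds for all large $K$.*

*Proof.* We have $\mathbb E[e^{-\mathbf 1_{A_k}}\mid\mathcal H_k]=1-(1-e^{-1})p_k\le e^{-p_k/2}$. So $\exp\sum_{k=i}^{K-1}(p_k/2-\mathbf 1_{A_k})$ has expectation at most one. Apply Markov's inequality, a union bound over $i$, and the Borel–Cantelli lemma. □

### A.2 Proof of Lemma 2.1

a. Local quadratic growth and convexity give $\Delta\ge c\min\{\|x-x^*\|^2,\|x-x^*\|\}$, which proves the first bound. For some $\kappa>0$, the set $\partial R(x^*)$ contains $g^*+v$ for all $v\in V$ with $\|v\|\le\kappa$. The subgradient inequality gives $B(x)\ge\kappa\|P_V(x-x^*)\|$. Convexity of $f$ gives $B(x)\le\Delta$.

b. Take $y=x+t(x^*-x)$ with $t=c_*/(1+\Delta)$ and $c_*\le1$. By convexity,
$$R(x)-R(y)-\nabla f(x)^T(y-x)\ge H(x)-H(y)\ge t\Delta.$$
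For small $c_*$, item a gives $\|y-x\|^2/(2\tau)\le t\Delta/2$. This proves the first inequality. The second follows from $\|w\|\|x-x^*\|\le\Delta/4+C(1+\Delta)\|w\|^2$.

c. Young's inequality gives $\Phi_\tau(x,w)\le\Phi_{2\tau}(x,w')+\tau\|w-w'\|^2$. Shrink the maximizer for $\Phi_{2\tau}$ towards $x$ by the factor $\tau_-/(2\tau)$. Convexity of $R$ then gives $\Phi_{\tau_-}\ge\frac{\tau_-}{2\tau}\Phi_{2\tau}$, a scaling property also used in [15].

For the last two items, put $g=\nabla f(x)-\nabla f(x^*)$. Since $\Delta\le1$, we have $\|g\|^2+\|x-x^*\|^2\le C\Delta$. The function maximized in the definition of $\Phi_\tau$ equals
$$F(y)=B(x)-B(y)-(w+g)^T(y-x)-\frac{\|y-x\|^2}{2\tau}.$$
By item a,
$$|(P_Vw)^T(y-x)|\le\|P_Vw\|\,(B(x)+B(y))/\kappa.\tag{12}$$

d. Let $t>0$ be small. Assumption 2 provides $y$ with $P_U(y-x^*)=-tP_Uw$ and $B(y)\le Ct^2\|P_Uw\|^2$. By item a, $\|y-x^*\|\le Ct\|P_Uw\|$. Using (12), we get
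$$F(y)\ge(t-Ct^2)\|P_Uw\|^2-\|P_Uw\|\|x-x^*\|-C\Delta.$$
Fix $t$ small and apply Young's inequality.

e. By (12), $F(y)\le2B(x)+\frac\tau2\|P_Uw+g\|^2$ for all $y$. □

### A.3 Proof of Lemma 2.2

We use the local limit theorem [16, Theorem 19.1]. Let $X_i$ be i.i.d. centered vectors with finite nonsingular covariance, and suppose that some partial sum has a bounded density. Then the densities of $b^{-1/2}\sum_{i\le b}X_i$ converge uniformly to the corresponding Gaussian density.

a. By this theorem and Assumption 3, the densities of $\sqrt b\,P_Uw_{\mathcal S}(x^*)$ are bounded uniformly over $b\ge2$. For $b=1$, boundedness near $0$ covers small $r$, and the claim is trivial for the other values.

b. Write the law of $w_\xi(x)$ as a mixture of the uniform law on $[-\rho,\rho]^d$, with weight $\omega$, and a remainder. The remainder is centered and supported in the ball of radius $\sigma$.

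Let $b$ be large. With probability at least $1/2$, the number of uniform terms is at least $\omega b/2$. Given this number, the sum of the other terms has norm at most $2\sigma\sqrt b$ with probability at least $3/4$. By the local limit theorem, the sum of the uniform terms has density at least $cb^{-d/2}$ on the ball of radius $(2\sigma+\rho)\sqrt b$. So the law of the whole sum dominates $cb^{-d/2}$ times Lebesgue measure on the ball of radius $\rho\sqrt b$. Dividing the sum by $b$ gives the claim.

For each of the finitely many remaining $b$, all terms are uniform with probability $\omega^b$. Their mean then has a density bounded below on $[-\rho/2,\rho/2]^d$.

c. Let $w=w_{\mathcal S}(x)$ and $\Delta=\Delta(x)$. By item a, there is $c'>0$ such that $\|P_Uw_{\mathcal S}(x^*)\|^2\ge c'/b$ with probability at least $1/2$. If $\Delta\le1$, then on this event Lemma 2.1d and the Lipschitz property give $\Phi_{\bar\alpha}(x,w)\ge c/b-C\Delta$. This proves the claim when $b\Delta\le\varepsilon$, for a small constant $\varepsilon$.

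If $b\Delta>\varepsilon$, Lemma 2.1a gives
$$\operatorname{Var}\big(w^T(x^*-x)\big)\le C\Delta(1+\Delta)/b\le C\Delta^2.$$
By Cantelli's inequality, $w^T(x^*-x)<\Delta/4$ with probability at least $c$. On this event Lemma 2.1b gives
$$\Phi_{\bar\alpha}(x,w)\ge\frac{c_*\Delta}{4(1+\Delta)}\ge\frac cb.\qquad\square$$
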